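# Sharp feature-learning transitions give no warning: forecast horizons of scaling laws in extensive-width networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the learning curve of a one-hidden-layer teacher with a power-law feature hierarchy can be forecast from the data in hand. In the model of Nguyen and Barbier, a feature becomes learnable when its signal-to-noise ratio crosses a threshold $\lambda_\sigma$. Forecasting from $n$ samples to $Tn$ therefore means counting features that cannot be learned yet. Activations with and without a second Hermite coefficient $\mu_2$ are predicted to share their scaling exponents. We prove that their forecast horizons differ. If $\mu_2=0$, no estimator consistently forecasts the effective width or the predicted error at any fixed $T>1$. If $\mu_2\neq0$, both can be forecast in dimension $d$ if and only if $T=o(\ln^4d)$, and polynomial time suffices. For odd activations we prove more: up to the exact threshold $\lambda_\sigma$, the unlearnable features can be replaced by a Gaussian process in total variation. The same data are then compatible with a long plateau, an immediate $1/n$ decay, or a different scaling exponent. The horizons are proved for Lipschitz activations with their affine part removed, in a range that includes $n=\Theta(d^2)$.

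## 1 Introduction

Scaling laws are useful because they are extrapolated: a curve measured with $n$ samples is used to plan for $Tn$. Nguyen and Barbier [1] explain such curves for a teacher whose width is proportional to the input dimension. In their picture, the number $k_c$ of features above threshold, called the *effective width*, sets both the optimal error and the right size of a student.

The future of the curve is thus decided by the features still below threshold. If the readout is assumed to be an exact power law, the strong features determine the weak ones. To find out whether the data can support that assumption, we ask:

**Q1.** *What trace do the unlearnable features leave in the dataset?*

**Q2.** *For which $T$ can the effective width and the error at $Tn$ samples be estimated from $n$ samples?*

Both answers turn on the hypothesis $\mu_2=0$ of [1], which makes the transitions discontinuous but is not expected to affect the exponents.

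**Paper organization.** Section 2 states the results and Section 3 interprets them. Section 4 proves them from a single-feature expansion and three lemmas, whose proofs are in the Appendices. Section 5 lists the limitations.

### 1.1 Problem setup

**Notations.** Limits are taken as $d\to\infty$. The constants $c,C>0$ may depend on all fixed parameters, and $a\asymp b$ means $cb\le a\le Cb$. We write $\mu_r=\mathbb E[\sigma(z)\mathrm{He}_r(z)]$ for standard Gaussian $z$, and $H_r=\mathrm{He}_r/\sqrt{r!}$.

**Teacher and dataset.** The dataset consists of $n$ pairs
$$y_\mu=\sum_{i=1}^kv_i\,\sigma(w_i\cdot x_\mu)+\sqrt\Delta\,z_\mu,\qquad x_\mu\sim\mathcal N(0,I_d),\quad z_\mu\sim\mathcal N(0,1),\tag{1}$$
with independent inputs and noise variables.

*(H1) Extensive-width, feature-learning regime.* Fix $\gamma\in(0,1]$, $\beta>1/2$ and $\kappa>0$. Then $k=\lfloor\gamma d\rfloor$, $n\ge d^{3/2+\kappa}$, and the horizon $T=T_d\ge1$ satisfies $Tn=o(d^{1+2\beta})$.

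*(H2) Hierarchical readouts.* Fix $B>1$, as close to $1$ as desired. The class $\mathcal C$ consists of the pairs $(v,\Delta)$ with $v$ non-increasing, $i^\beta v_i\in[1/B,B]$ for all $i$, and $\Delta\in[1/B,B]$.

*(H3) Teacher weights.* The $w_i$ are independent and uniform on the unit sphere.

*(H4) Activation.* $\sigma$ is Lipschitz, $\mu_0=\mu_1=0$, and $\mathbb E\sigma(z)^2=1$.

**Forecasters.** A forecaster is any function of the dataset. It may depend on $\sigma,\beta,B,k,T$, but it does not know $(v,\Delta)$. A number $\hat F$ is an *$\eta$-forecast* of a curve $F$ if
$$e^{-\eta}\inf_NF(N)\le\hat F\le e^{\eta}\sup_NF(N),$$
where $N$ ranges over $|\ln(N/(Tn))|\le\eta$. This allows an error $\eta$ along each axis of a log-log plot.

We call $F$ *forecastable* at horizon $T$ if, for every $\eta>0$, some forecaster gives an $\eta$-forecast with probability $1-o(1)$, uniformly over $\mathcal C$. We call it *unforecastable* if, for some $\eta>0$, every forecaster fails with probability at least $1/2-o(1)$ on some teacher in $\mathcal C$.

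### 1.2 Contributions

**Unlearnable features are a Gaussian process (answers Q1; Theorem 2).** A heuristic remark in [1] replaces the unlearnable features by white noise without changing the Bayes error. For odd activations we prove an equivalence of the entire dataset, with the infinite-width Gaussian process in the role of the noise. It holds up to $\lambda_\sigma$ and fails above it.

**A dichotomy of horizons (answers Q2; Theorem 1).** With $\mu_2=0$, the curves cannot be forecast even one percent ahead. With $\mu_2\ne0$, the horizon is of order $\ln^4d$, with matching bounds.

### 1.3 Additional related works

**Scaling laws and forecasts.** Defilippis et al. [2] obtain the exponents of [1] for $\mu_2\ne0$ at bounded width. Both papers compute the curve of a given readout. In the discrete model of [3], forecasting resembles the unseen-species problem [4], whose horizon is of order $\ln n$ [5]. The eventual performance of linear learners can be estimated from small samples [6], and [7] studies the instability of continuing a learning curve. We know of no earlier minimax horizon for the features of a network.

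**Spectral functionals.** Our forecaster is closest to those of Kong and Valiant [8] and Thépaut and Verzelen [9], who estimate spectra through unbiased trace moments. The total error for the spectrum in [9] is of order $d/\ln d$ noise units, which is uninformative about a polynomially smaller number of directions. The pairing of polynomial approximation with moment-matching priors comes from [10, 11].

**Spiked tensors and Gaussian limits.** Finitely many subcritical tensor spikes are undetectable [12, 13]. Here the observations are nonlinear responses and the number of weak features grows polynomially, so an expansion with polynomially small remainder is needed. To reach $\lambda_\sigma$ we borrow the truncation of Huang and Sellke [14], and we compare low overlaps with low degrees in the spirit of [15]. Gaussian-process limits go back to Neal [16], with rates in [17]. Those results concern large width, whereas ours is governed by each feature's signal-to-noise ratio.

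## 2 Main results

Following [1], let $g_f(q)=\mathbb E[f(z_1)f(z_2)]$ for standard Gaussians with correlation $q$, and put $g=g_\sigma$. Define
$$m_\sigma(\lambda)=\arg\max_{q\in[0,1)}\{\lambda g(q)+q+\ln(1-q)\},\qquad\lambda_\sigma=\inf_{0<q<1}\frac{-q-\ln(1-q)}{g(q)},$$
taking the largest maximizer. The function $m_\sigma$ is non-decreasing, zero below $\lambda_\sigma$ and positive above it. With $\mathrm{snr}_i(N)=Nv_i^2/(d\Delta)$, the two curves are
$$k_c(N)=\#\{i:\mathrm{snr}_i(N)>\lambda_\sigma\},\qquad\varepsilon(N)=\sum_iv_i^2\big[1-g(m_\sigma(\mathrm{snr}_i(N)))\big].\tag{2}$$
The equations of [1] have $\Delta+\varepsilon$ in place of $\Delta$. Since $\varepsilon\to0$, this rescales $N$ by $1+o(1)$ and does not affect forecastability.

**A note on rigor.** The identification of $\varepsilon$ with the Bayes-optimal error is derived heuristically in [1]. We neither prove nor use it. Theorem 1 concerns the explicit functionals (2), and Theorem 2 concerns the law of the data.

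**Theorem 1 (Forecast horizon).** *Assume (H1)–(H4), fix $\delta>0$, and let $F$ be $k_c$ or $\varepsilon$.*

1. *If $\mu_2=0$ and $T\ge1+\delta$, then $F$ is unforecastable.*
2. *If $\mu_2\ne0$ and $T=o(\ln^4d)$, then $F$ is forecastable in polynomial time.*
3. *If $\mu_2\ne0$ and $T\ge\delta\ln^4d$, then $F$ is unforecastable.*

Let $G$ be an independent centered Gaussian process with covariance $\mathcal K(x,x')=\mathbb E_w[\sigma(w\cdot x)\sigma(w\cdot x')]$.

**Theorem 2 (Gaussian-process equivalence).** *Assume (H3) and (H4) with $\sigma$ odd. Fix $A>0$ and $\lambda_1\in(0,\lambda_\sigma)$, and let $n\le d^A$. For arbitrary $k$, $v$ and $\Delta>0$, let $I$ be a set of features with $\mathrm{snr}_i(n)\le\lambda_1$, and put $\tau=\sum_{i\in I}v_i^2$. For large $d$, the total variation distance between the datasets generated by (1) and by*
$$y_\mu=\sum_{i\notin I}v_i\sigma(w_i\cdot x_\mu)+\sqrt\tau\,G(x_\mu)+\sqrt\Delta\,z_\mu$$
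*is at most*
$$C\Big(\sqrt n+\frac{n^2}{d^3}\Big)\sum_{i\in I}\frac{v_i^4}{\Delta^2},\qquad C=C(\sigma,\lambda_1,A).$$
*The statement is false for every $\lambda_1>\lambda_\sigma$, provided $A\ge3/2$.*

**Corollary 3 (One dataset, many futures).** *Assume (H1)–(H4), with $\sigma$ odd and $n\ge cd^2$. Fix $\lambda_1\in(0,\lambda_\sigma)$, take $(v,\Delta)\in\mathcal C$, and let $I=\{i:\mathrm{snr}_i(n)\le\lambda_1\}$. Let $v'$ be any readout of the same norm that equals $v$ outside $I$ and has signal-to-noise ratios at most $\lambda_1$ on $I$. The datasets of $(v,\Delta)$ and $(v',\Delta)$ are at distance $O(k_c(n)/d)=o(1)$. The curve $\varepsilon'$ of $v'$ can be given any of the following shapes.*

| Future | $\varepsilon'(Tn)/\varepsilon(n)$ | Range |
|---|---|---|
| Immediate refinement | $\asymp1/T$ | $T\ge1$ |
| Plateau | $\asymp1$ | $1\le T\le d/k_c(n)$ |
| Any exponent $\beta'>1/2$ | $\asymp T^{1/(2\beta')-1}$ | $1\le T\le(d/k_c(n))^{2\beta'}$ |

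## 3 Discussion

**Origin of the dichotomy.** Weak features act on the data through their power sums $\sum_iv_i^r$. When $\mu_2=0$, each further order costs a power of $d$. Only finitely many power sums are then visible, and they do not determine the number of readouts above a level.

When $\mu_2\ne0$, each order costs only a constant factor, so $D\asymp\ln d$ power sums are visible. Polynomials of degree $D$ resolve the scale $D^{-2}$ at the end of an interval. The threshold readout decreases as $T^{-1/2}$, which gives $T\asymp D^4$.

**Choosing the student width.** It is proposed in [1] to transfer the student width across data budgets by the rule $k_c\propto n^{1/(2\beta)}$. In the setting of Corollary 3, no test can confirm that this rule will continue to hold. The obstruction remains with unlimited computation and with $\Delta$ and $\|v\|$ known.

## 4 Derivation of the main results

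The negative results rest on a statement about one feature. Let $P_u$ be the law of $n$ samples from
$$y=u\,\sigma(w\cdot x)+\sqrt{1-u^2}\,z,$$
with a common uniform $w$. Put $L_u=dP_u/dP_0$ and $\lambda=nu^2/d$. Summing over $\alpha\in\mathbb N^n$, define
$$L^{(r)}=\sum_{|\alpha|=r}\prod_\mu H_{\alpha_\mu}(y_\mu)\;\mathbb E_w\prod_\mu H_{\alpha_\mu}(\sigma(w\cdot x_\mu)),\qquad R_D=\Big\|L_u-\sum_{r\le D}u^rL^{(r)}\Big\|_{L^1(P_0)}.$$

**Proposition 4** (proved in Appendices A and B). *Let $n\le d^A$, $\lambda_1<\lambda_\sigma$ and $\Xi=\sqrt n+n^2/d^3$. For large $d$:*

*(a) If $n\ge d^{3/2}$ and $\lambda\le1/16$, then $R_D\le C2^{-D}$ for all $D$.*

*(b) If $\mu_2=0$ and $n\ge d^{3/2+\kappa}$, there is a constant $D$ such that $R_D\le d^{-2}$ whenever $\lambda\le\lambda_1$.*

*(c) If $\sigma$ is odd, $\lambda\le\lambda_1$ and $u^4\Xi\le c$, then $R_3\le Cu^4\Xi$.*

### 4.1 Gaussian-process equivalence

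*Proof of Theorem 2.* Replace the terms $v_i\sigma(w_i\cdot x)$, $i\in I$, one at a time by $v_iG_i(x)$, where the $G_i$ are independent copies of $G$. At each step, adding the remaining terms is the same Markov kernel on both sides, so we may discard them. Divide the labels by $\sqrt{\Delta+v_i^2}$ and put $u^2=v_i^2/(\Delta+v_i^2)$. It suffices to bound by $Cu^4\Xi$ the distance between $P_u$ and the law
$$y\mid X\sim\mathcal N(0,I_n+\Gamma),\qquad\Gamma_{\mu\nu}=u^2\big(\mathcal K(x_\mu,x_\nu)-\delta_{\mu\nu}\big).$$
This is trivial unless $u^4\Xi\le c$.

The symmetry $w\mapsto-w$ gives $L^{(1)}=L^{(3)}=0$. Moreover
$$u^2L^{(2)}=\tfrac12\sum_{\mu,\nu}\Gamma_{\mu\nu}(y_\mu y_\nu-\delta_{\mu\nu}).$$
This is also the degree-two Hermite component of the Gaussian likelihood ratio $L_G$. Given $X$, if $\|\Gamma\|_F\le1/2$, then
$$\|L_G-1-u^2L^{(2)}\|_2^2=\det(I_n-\Gamma^2)^{-1/2}-1-\tfrac12\|\Gamma\|_F^2\le C\|\Gamma\|_F^4.$$
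Otherwise the $L^1$ norm is at most $2+\|\Gamma\|_F$. In both cases it is at most $C\|\Gamma\|_F^2$.

Let $\rho=w\cdot w'$ for independent uniform $w,w'$. For independent inputs, $\mathbb E\mathcal K(x,x')^2=\mathbb Eg(\rho)^2\le\mathbb E\rho^6\le15/d^3$. Since $\sigma^2-1$ is even and centered, $\mathbb E(\mathcal K(x,x)-1)^2=\mathbb Eg_{\sigma^2-1}(\rho)\le C/d$. Hence
$$\mathbb E\|\Gamma\|_F^2\le Cu^4\big(n^2/d^3+n/d\big)\le Cu^4\Xi,\tag{3}$$
because $n/d=(\sqrt n)^{2/3}(n^2/d^3)^{1/3}$. Proposition 4(c) completes the bound. Sharpness is proved in Appendix B. ∎

**Profiles.** Put $v_*(N)=\sqrt{\lambda_\sigma\Delta d/N}$. Both $k_c(N)$ and $\varepsilon(N)/v_*(N)^2$ have the form
$$\Phi(N)=\sum_i\phi\big(v_i/v_*(N)\big),\qquad\phi(s)=\mathbf 1_{s>1}\quad\text{or}\quad\phi(s)=s^2\big[1-g(m_\sigma(\lambda_\sigma s^2))\big].$$
The second profile satisfies $\phi(s)\asymp\min(1,s^2)$. Indeed, a positive maximizer $m$ obeys $\lambda(1-m)=m/g'(m)$, and $1-m\le1-g(m)\le g'(1)(1-m)$. In particular $\varepsilon(N)\asymp\sum_i\min(v_i^2,d/N)$.

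*Proof of Corollary 3.* Write $k_c=k_c(n)$. Both readouts have the same $\tau\asymp k_cd/n$, so they give the same reduced model. For both, the sum of fourth powers over $I$ is at most $C\tau d/n$. Since $\Xi\asymp n^2/d^3$, Theorem 2 gives the distance $O(k_c/d)$.

For the first row of the table, divide $\tau$ equally among $\lceil\tau n/(\lambda_1\Delta d)\rceil\asymp k_c$ features. For the second, divide it equally over $I$. For the third, take $v_i'\propto\max(i,C_0k_c)^{-\beta'}$ on $I$, which respects the bound $\lambda_1$ when $C_0$ is large. Each row follows from $\varepsilon'(N)\asymp\sum_i\min(v_i'^2,d/N)$. ∎

### 4.2 Impossibility of forecasting

Let $K=(Tn/(\lambda_\sigma d))^{1/(2\beta)}$. Then $v_*(Tn)=\sqrt\Delta K^{-\beta}$ and $d^{1/(4\beta)}\le K=o(d)$. For $h>0$ and $\zeta$ uniform on $[-h,h]$, set
$$\bar\phi(s)=\mathbb E\,\phi(se^\zeta).$$
This function is bounded and Lipschitz in $\ln s$. It equals a multiple of $s^2$ for $s\le e^{-h}$, and differs from that multiple for every $s>e^{-h}$. Put $s_0=e^{-h}/2$.

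**Lemma 5** (Appendix C). *Suppose that $D$ is fixed and $b=1$, or that $D\to\infty$ and $b=c_1D^2$ for a fixed $c_1>0$. There are probability measures $\pi_\pm$ on $[s_0,b]$ whose moments agree up to order $D$, with $\int s^2d\pi_\pm\le2$ and $\int\bar\phi\,d(\pi_+-\pi_-)\ge c$.*

*Proof of Theorem 1, parts 1 and 3.* For part 1, take $b=1$, $e^{2h}<1+\delta$, and $D$ from Proposition 4(b). For part 3, take $h=1$, $D=\lceil3\ln d\rceil$, and $b=c_1D^2$ with $c_1$ so small that $\lambda_\sigma e^2b^2/T\le1/32$.

*Two random teachers.* Fix a small $p>0$ and let $J=\lfloor pK\rfloor$. Start from the readouts $i^{-\beta}$ and replace the last $J$ by
$$u_j=K^{-\beta}s_je^{\zeta_j},\qquad j\le J.$$
All these variables are independent. The $\zeta_j$ are copies of $\zeta$, and the $s_j$ have law $\pi_+$ for one teacher and $\pi_-$ for the other. Set $\Delta=1-\sum_ju_j^2$. Then $1-\Delta\le K^{1-2\beta}b^2e^{2h}=o(1)$.

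Let $v$ be the sorted readout. We only increased entries, so $v_i\ge i^{-\beta}$. The number of entries at least $t$ is at most $t^{-1/\beta}(1+\sum_ju_j^{1/\beta})$. Since $1/\beta<2$, Chebyshev's inequality gives $\sum_ju_j^{1/\beta}\le Cp$ with probability $1-o(1)$. On this event $v_i\le(1+Cp)^\beta i^{-\beta}$, so $(v,\Delta)\in\mathcal C$ for small $p$.

*The datasets are close.* Switch the law of one $u_j$ at a time. Condition on all other readouts and features, and subtract their contribution. The number $\Delta_j=\Delta+u_j^2$ does not depend on $u_j$. After dividing the labels by $\sqrt{\Delta_j}$, the data have law $P_{u_j/\sqrt{\Delta_j}}$, with
$$\lambda\le(1+o(1))\lambda_\sigma b^2e^{2h}/T.$$
So Proposition 4(b) applies in part 1, and 4(a) in part 3. The moments of $u_j$ agree up to order $D$, so the terms $r\le D$ cancel between the two mixtures. Each switch costs $O(d^{-2})$, and the total distance is $o(1)$.

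*The curves are far apart.* Both curves are monotone functions of $N/\Delta$. It therefore suffices to evaluate them at $N/\Delta=e^{2t}Tn$ for $t=\pm\eta$. Riemann sums and the law of large numbers give
$$\frac{\Phi(N)}K=e^{t/\beta}\int_0^\infty\phi(x^{-\beta})\,dx+p\int\bar\phi(e^ts)\,d\pi_\pm(s)+o_P(1).$$
Thus every $\eta$-forecast, divided by $K$ for $k_c$ or by $K^{1-2\beta}$ for $\varepsilon$, lies with probability $1-o(1)$ within $C\eta$ of
$$\int_0^\infty\phi(x^{-\beta})\,dx+p\int\bar\phi\,d\pi_\pm.$$
These two values differ by at least $cp$. For small $\eta$, a successful forecast therefore identifies the teacher, so the two failure probabilities sum to at least $1-o(1)$. ∎

### 4.3 The forecaster

**Lemma 6** (Appendix C). *Let $\psi\in C_c^\infty(0,\infty)$, and suppose that $D\to\infty$ and $aD^2\to\infty$. There is a polynomial $P$ of degree at most $D$ with $|P(x)-\psi(x/a)|\le o(1)\min(1,x^2/a^2)$ on $[0,1]$.*

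**Lemma 7** (Appendix D). *Let $r\le d$. Let $Q_1,\dots,Q_r$ be independent real $d\times d$ matrices with mean $Q$, where $\|Q\|\le1$ and $\mathrm{Var}\langle Q_j,V\rangle\le(C_1r/d)\|V\|_F^2$ for all $V$. Then*
$$U_r=\frac1{r!}\sum_{\pi\in S_r}\mathrm{tr}(Q_{\pi(1)}\cdots Q_{\pi(r)})$$
*has mean $\mathrm{tr}\,Q^r$ and variance at most $C^r$. It can be computed with $r2^r$ matrix products.*

*Proof of Theorem 1, part 2.* Put
$$M=\sum_iv_iw_iw_i^\top,\qquad Y_\mu=\mu_2^{-1}y_\mu(x_\mu x_\mu^\top-I_d).$$

*The spectrum of $M$.* Choose $K\ll K'\ll d$. With probability $1-o(1)$, the weight matrix has norm at most $3$, and the Gram matrix of its first $K'$ rows is within $o(1)$ of the identity in operator norm. The other rows contribute at most $9v_{K'}$ to $\|M\|$. Consequently the eigenvalues satisfy
$$\lambda_i(M)\le9v_i\ \text{ for all }i\le k,\qquad\lambda_i(M)=(1+o(1))v_i\ \text{ for }i=O(K).\tag{4}$$
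Also $\sum_{i\ne j}v_iv_j(w_i\cdot w_j)^2=o_P(1)$, because its mean is at most $\|v\|_1^2/d$. Condition on weights with these properties.

The teacher is then centered and $C$-Lipschitz, so $y$ is sub-Gaussian. We have $\mathbb EY_\mu=M$. Cauchy–Schwarz and Gaussian hypercontractivity give
$$\mathrm{Var}\langle Y_\mu,V\rangle\le C\|V\|_F^2.\tag{5}$$

*The first half of the data.* Since $|g(q)|\le q^2$, we have $\mathbb Ey^2-\mathrm{tr}\,M^2=\Delta+o(1)$. By (5), the inner product of two independent quarter-sample means of $Y_\mu$ estimates $\mathrm{tr}\,M^2$ with variance $O(1/n+d^2/n^2)$. This gives a consistent estimate $\hat\Delta\in[1/B,B]$. Put $\hat v=\hat\Delta^{1/2}K^{-\beta}$.

Let $\hat M$ be the mean of $Y_\mu$ over this half, and let $t_0=\sqrt{d/n}$. We claim that $\|\hat M-M\|\le C_2t_0$ with probability $1-o(1)$. Truncating at $|y|\le\ln d$ affects no sample with that probability, and shifts the mean by less than any power of $d$. For a unit vector $e$ and $j\ge2$, the truncated variable $e^\top Y_\mu e$ has $j$-th absolute moment at most $C^jj!(\ln d)^{j-2}$. Bernstein's inequality on a $1/4$-net then gives the bound $C(t_0+d\ln d/n)$, which proves the claim.

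Fix $S\ge C_2$. Let $\Pi$ project onto the eigenvectors of $\hat M$ with eigenvalue at most $2St_0$, and set
$$Q=\frac{\Pi M\Pi}{3St_0},\qquad a=\frac{\hat v}{3St_0}\asymp T^{-1/2}.$$
Then $0\preceq Q\preceq I_d$. By Weyl's inequality and (4), the corank of $\Pi$ is at most $CS^{-1/\beta}K$, with $C$ independent of $S$.

*Reduction to a polynomial.* Take $h=\eta/4$. The sum $\sum_i\bar\phi(v_i/\hat v)$ is an average of $\Phi(N)\asymp K$ over $|\ln(N/(Tn))|\le\eta/2+o(1)$. It suffices to estimate this sum within $\eta'K$ for a small constant $\eta'$, and to multiply by $\hat v^2$ when $F=\varepsilon$.

On $\mathcal C$ we have $v_i/\hat v\asymp(i/K)^{-\beta}$, and $\bar\phi(s)\le C\min(1,s^2)$. Since $2\beta>1$, we may replace $\bar\phi$ by a fixed $\psi\in C_c^\infty(0,\infty)$ at a cost $\eta'K/4$. By (4) and eigenvalue interlacing,
$$\sum_i\psi(v_i/\hat v)=\mathrm{tr}\,\psi(M/\hat v)+o(K)=\mathrm{tr}\,\psi(Q/a)+O\big(\|\psi'\|_1S^{-1/\beta}K\big)+o(K).$$
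Choose $S$ so that the $O$ term is at most $\eta'K/4$.

Let $D=\lfloor c_2\ln d\rfloor$. The assumption $T=o(\ln^4d)$ means that $aD^2\to\infty$. Lemma 6, the inequality $\lambda_i(\Pi M\Pi)\le\lambda_i(M)$ and (4) give $\mathrm{tr}\,\psi(Q/a)=\mathrm{tr}\,P(Q)+o(K)$.

*The second half of the data.* For each $r\le D$, split this half into $r$ blocks. Let $Q_j$ be the mean of $\Pi Y_\mu\Pi/(3St_0)$ over block $j$. By (5), Lemma 7 applies conditionally on the first half.

The polynomial $P(x)=\sum_{r\ge1}p_rx^r$ is bounded on $[0,1]$, so its coefficients are at most $C^D$. Hence $\sum_rp_rU_r$ is unbiased for $\mathrm{tr}\,P(Q)$ and has standard deviation at most $C^D$. For small $c_2$ this is at most $\sqrt K$. The running time is polynomial because $2^D=d^{O(1)}$. ∎

## 5 Conclusion and limitations

Teachers with the same predicted scaling law can differ in whether that law can be extrapolated. A quadratic Hermite component exposes features a factor of order $\ln^4d$ before they are learned. Without it, no constant factor of advance notice is available.

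Removing the affine part of $\sigma$ does not change the curves predicted in [1], but it could change what is forecastable. The negative parts of Theorem 1 extend to $\tanh$ and ReLU if the teacher may have an arbitrary unknown affine skip connection, which can cancel that part. Without such a connection the question remains open. So do the range $n\le d^{3/2}$ and the case of known $\Delta$ beyond Corollary 3.

We used independent features. For the orthonormal ensemble of [1] with $\gamma<1$, conditioning on the other rows replaces $d$ by $d-k+1$ in Proposition 4. The same proofs then give parts 2 and 3 of Theorem 1 unchanged, but part 1 only for $T\ge(1+\delta)/(1-\gamma)$.

## A Hermite expansion of the single-feature likelihood

We prove Proposition 4. Let $\theta=u^2$, and let $\ell_w$ be the likelihood ratio given $w$. Mehler's formula gives
$$\ell_w=\prod_\mu\sum_ru^rH_r(\sigma(w\cdot x_\mu))H_r(y_\mu).$$
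Thus $L_u=\sum_ru^rL^{(r)}$ is an orthogonal expansion in $L^2(P_0)$. With $\rho=w\cdot w'$,
$$\langle\ell_w,\ell_{w'}\rangle=\Psi^n,\qquad\Psi=1+\sum_{r\ge1}\theta^rg_r(\rho),\qquad g_r=g_{H_r\circ\sigma}.$$
In particular, $\|L^{(r)}\|_2^2$ is the expected coefficient of $\theta^r$ in $\Psi^n$. The identity
$$\sum_r\theta^rH_r(t)^2=(1-\theta^2)^{-1/2}e^{\theta t^2/(1+\theta)}$$
and the linear growth of $\sigma$ give $g_r(1)\le C^r$. This justifies the expansions for small $\theta$.

Put $\mathcal E(\theta)=n\sum_{r\ge1}\theta^r|g_r(\rho)|$. The Taylor coefficients of $e^{\mathcal E}$ dominate those of $\Psi^n$ in absolute value. If $f$ has no Hermite component below degree $j$, then $|g_f(\rho)|\le g_f(1)|\rho|^j$. Since $H_2\circ\sigma$ is centered,
$$\mathcal E(\theta)\le n\theta|g(\rho)|+Cn\theta^2|\rho|+Cn\theta^3.\tag{6}$$
If $\sigma$ is odd, then $H_2\circ\sigma$ is even and $H_3\circ\sigma$ is odd, so
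$$\mathcal E(\theta)\le Cn\sum_{r=1}^4\theta^r|\rho|^{4-r}\le Cn(\theta|\rho|^3+\theta^4).\tag{7}$$
Let $\chi=1+\sqrt d|\rho|$. The even moments of $\sqrt d\rho$ are at most the Gaussian ones, so
$$\mathbb E\,\chi^je^{d\rho^2/4+C\chi}\le C_j.\tag{8}$$

**Part (a).** At $\theta=d/(4n)$, (6) gives $\mathcal E\le d\rho^2/4+C\chi$. By (8), $\sum_r(d/(4n))^r\|L^{(r)}\|_2^2\le C$. For $\lambda\le1/16$, orthogonality yields $R_D^2\le C4^{-D}$.

**Parts (b) and (c).** Set $\theta_*=\min(d^{3/2}/n,\,d^{1/4}n^{-1/2})$ in case (b), and $\theta_*=\sqrt{c/\Xi}$ in case (c). We show that for fixed $D$, $\lambda\le\lambda_1$ and $\theta\le\theta_*$,
$$R_D\le C_D(\theta/\theta_*)^{(D+1)/2}.\tag{9}$$
This gives (c) with $D=3$. It gives (b) for large $D$, because there $\theta/\theta_*\le Cd^{-\min(1,\kappa)/2}$.

In both cases $n\theta_*\le d^{3/2}$, and (6) or (7) gives
$$\mathcal E(\theta)\le C_3(n\theta|\rho|^3+\chi)\qquad\text{for all }\theta\le\theta_*.$$
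Hence $\mathcal E(\theta_*/\chi^3)\le\mathcal E(\theta_*)/\chi^3\le C$. Let $\mathcal T$ be the degree-$D$ Taylor polynomial of $\Psi^n$ in $\theta$. Considering separately $\theta\le\theta_*/\chi^3$ and $\theta>\theta_*/\chi^3$, we obtain
$$|\mathcal T|\le C\chi^{3D},\qquad|\Psi^n-\mathcal T|\le C(\theta\chi^3/\theta_*)^{D+1}e^{\mathcal E(\theta)}.$$
Whenever $C_3\lambda\rho_0\le1/4$, (8) therefore gives
$$\mathbb E\big[|\Psi^n-\mathcal T|\,\mathbf 1_{|\rho|\le\rho_0}\big]\le C_D(\theta/\theta_*)^{D+1}.\tag{10}$$
If $\lambda\le1/(4C_3)$, take $\rho_0=1$, and (9) follows from orthogonality.

Otherwise $n\ge cd^{4/3}$ and $\theta/\theta_*\ge cd^{-1/2}$, so errors of size $e^{-cd}$ are harmless. Fix $\rho_0>0$ with $C_3\lambda_\sigma\rho_0\le1/4$. By Lemma 8 below, the event
$$\mathcal G_w=\big\{\mathbb E_{w'}[\ell_{w'}\mathbf 1_{|\rho|>\rho_0}]\le e^{-cd}\big\}$$
has probability at least $1-e^{-cd}$ when the data are generated with $w$. Put $\tilde L=\mathbb E_w[\ell_w\mathbf 1_{\mathcal G_w}]$. Splitting the second moment at $|\rho|=\rho_0$, we get
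$$\|L_u-\tilde L\|_1\le e^{-cd},\qquad\|\tilde L\|_2^2\le\mathbb E[\Psi^n\mathbf 1_{|\rho|\le\rho_0}]+e^{-cd}.$$

Let $\Lambda=\sum_{r\le D}u^rL^{(r)}$. It is a sum of $O(n^D)$ terms with bounded second moments under $P_u$. Cauchy–Schwarz under the joint law of $w$ and the data gives
$$\langle\tilde L,\Lambda\rangle=\langle L_u,\Lambda\rangle+O(e^{-cd})=\|\Lambda\|_2^2+O(e^{-cd}).$$
Finally, $\|\Lambda\|_2^2=\mathbb E\mathcal T=\mathbb E[\mathcal T\mathbf 1_{|\rho|\le\rho_0}]+O(e^{-cd})$. So $\|\tilde L-\Lambda\|_2^2$ is at most the left side of (10) plus $O(e^{-cd})$, which proves (9). ∎

## B Large overlaps below the threshold

**Lemma 8.** *Fix $\lambda_1<\lambda_\sigma$ and $\rho_0\in(0,1)$. Suppose that $n/d\to\infty$, $\lambda\le\lambda_1$, and the data are generated with $w$. With probability at least $1-e^{-cd}$, we have $\mathbb E_{w'}[\ell_{w'}\mathbf 1_{|w\cdot w'|>\rho_0}]\le e^{-cd}$.*

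We use two consequences of the spherical Parisi formula [18, 19], as stated in [14, Theorem 1.1, Lemma 1.2 and Proposition 2.4]. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(0)=0$. Let $\mathcal H$ be a centered Gaussian field on the unit sphere with covariance $d\,\xi(s\cdot s')$, and put $\mathcal F(\xi)=\lim d^{-1}\mathbb E\ln\mathbb E_se^{\mathcal H(s)}$. First,
$$2\mathcal F(\xi)\le\xi(1)-\xi(t)+\frac t{1-t}+\ln(1-t)\qquad\text{for every }t\in[0,1).\tag{11}$$
Second, $\mathcal F(\xi)<\xi(1)/2$ if $\xi(q)+q+\ln(1-q)>0$ for some $q\in(0,1)$.

By Gaussian interpolation, a change of covariance changes the expected log-partition function by at most the supremum norm of the change. Thus (11) extends to power series with nonnegative summable coefficients.

*Proof of Lemma 8.* Write $\sigma_w=(\sigma(w\cdot x_\mu))_\mu$. Outside an event of probability $O(e^{-d})$,
$$\|y\|^2=(1+o(1))n,\qquad\sup_{w',w''}\big|n^{-1}\sigma_{w'}\cdot\sigma_{w''}-g(w'\cdot w'')\big|=o(1).$$
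This follows from Bernstein's inequality on a net, using $\|X\|\le2\sqrt n$ and the Lipschitz property to pass to the whole sphere. Now
$$\ln\ell_{w'}=-\frac n2\ln(1-\theta)+\frac{2u\,y\cdot\sigma_{w'}-\theta\|y\|^2-\theta\|\sigma_{w'}\|^2}{2(1-\theta)}.$$
Substituting $y=u\sigma_w+\sqrt{1-\theta}\,z$ gives, uniformly in $w'$,
$$\ln\ell_{w'}=\mathcal H(w')+\lambda d\big(g(\rho)-\tfrac12\big)+o(d),\qquad\mathcal H(w')=\frac{u\,z\cdot\sigma_{w'}}{\sqrt{1-\theta}}.$$
Given $X$, the field $\mathcal H$ is Gaussian with covariance $\lambda d\,g(w'\cdot w'')+o(d)$.

Cut $\{|\rho|>\rho_0\}$ into finitely many slabs of width at most $\omega$. In one slab, let $q$ be the endpoint nearest zero, and write $w'=\rho w+\sqrt{1-\rho^2}\,s$ with $s\perp w$. Up to an error $d\,o_\omega(1)+o(d)$, the covariance on the slab is a constant plus $d\,\xi(s\cdot s')$, where
$$\xi(t)=\lambda\big[g(q^2+(1-q^2)t)-g(q^2)\big].$$
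The constant does not affect the expected logarithm. Taking $t=|q|/(1+|q|)$ in (11) gives
$$2\mathcal F(\xi)\le\lambda\big(1-g(|q|)\big)+|q|-\ln(1+|q|).$$
The slab has measure at most $e^{o(d)}(1-q^2)^{d/2}$, and $g(q)\le g(|q|)$. The exponential rate of its contribution is therefore at most
$$\tfrac12\big[\lambda g(|q|)+|q|+\ln(1-|q|)\big]+o_\omega(1)\le-\tfrac12(\lambda_\sigma-\lambda_1)g(\rho_0)+o_\omega(1).$$
This is negative for small $\omega$. By interpolation, the convergence is uniform in $\lambda\le\lambda_1$. Each log-partition function is $O(\sqrt d)$-Lipschitz in $z$, so Gaussian concentration and a union bound over the slabs finish the proof. ∎

**Sharpness in Theorem 2.** Take $k=1$, $\Delta=1$, $n=\lfloor d^{3/2}\rfloor$, and a fixed signal-to-noise ratio above $\lambda_\sigma$. Under $P_0$, the same computation gives $\ln\ell_{w'}=\mathcal H(w')-\lambda d/2+o(d)$. Apply the second cited fact to a polynomial truncation of $\lambda g$, and Jensen's inequality to the remaining part of the field. This gives $\mathcal F(\lambda g)<\lambda/2$.

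Hence $L_u\to0$ in $P_0$-probability, and the distance from $P_u$ to $P_0$ tends to $1$. By (3), the Gaussian-process law is within $o(1)$ of $P_0$. The distance in Theorem 2 therefore tends to $1$, while the proposed bound tends to $0$. ∎

## C Polynomial approximation

*Proof of Lemma 5.* Let
$$e_D=\inf_{\deg P\le D}\ \sup_{s\in[s_0,b]}\frac{|\bar\phi(s)-P(s)|}{(1+s)^2}.$$
The Hahn–Banach and Riesz theorems give a signed measure $\nu$ that annihilates these polynomials, with $\int(1+s)^2d|\nu|\le1$ and $\int\bar\phi\,d\nu=e_D$. Its positive and negative parts have equal mass. Adding the same atom at $s_0$ to both produces $\pi_\pm$. It remains to show that $e_D\ge c$.

For fixed $D$ and $b=1$, this holds because $\bar\phi$ is not a polynomial on $[s_0,1]$.

In the other case, suppose that $e_D\to0$ along a subsequence, with optimal polynomials $P_D$. Put $f(z)=P_D(s_0+z^2)$ and $l=\sqrt{b-s_0}\asymp D$. Let $\varphi(z)=z/l+\sqrt{z^2/l^2-1}$, with the branch $|\varphi|\ge1$.

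On $[-l,l]$ we have $|f(t)|\le C|t+\mathrm i|^4$. For real $|t|>l$, Chebyshev's growth inequality gives $|f(t)|\le C|l+\mathrm i|^4|\varphi(t)|^{2D}$. So the function $f(z)(z+\mathrm i)^{-4}\varphi(z)^{-2D}$ is bounded by $C$ on $\mathbb R$. It is holomorphic in the upper half-plane and vanishes at infinity. The maximum principle, the evenness of $f$, and the bound $|\varphi(z)|\le e^{|z|/l}$ yield
$$|f(z)|\le C(1+|z|)^4e^{C|z|}\qquad\text{for all }z\in\mathbb C.$$
By Montel's theorem, a subsequence of $P_D$ converges to an entire function equal to $\bar\phi$ on $[s_0,\infty)$. This is impossible, because $\bar\phi$ agrees with a multiple of $s^2$ on $[s_0,e^{-h}]$ and not beyond. ∎

*Proof of Lemma 6.* For $\vartheta\in[-\pi,\pi]$, put $x=\sin^2(\vartheta/2)$, $s=x/a$ and $f(\vartheta)=\psi(s)/s^2$. The function $f$ is even, periodic, bounded and $C/\sqrt a$-Lipschitz. It is supported in $|\vartheta|\le C_4\sqrt a$.

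Let $m=\lfloor D/3\rfloor$, and let $\mathcal J$ be the Jackson kernel, the probability density proportional to $(\sin(m\vartheta/2)/\sin(\vartheta/2))^6$. It satisfies $\mathcal J(\vartheta)\le Cm(1+m|\vartheta|)^{-6}$. Therefore $|f*\mathcal J-f|\le C/(m\sqrt a)$ everywhere. For $|\vartheta|\ge2C_4\sqrt a$, the support condition improves this to $C(m\sqrt a)^{-5}s^{-3}$.

The even trigonometric polynomial $f*\mathcal J$ is a polynomial in $x$ of degree at most $3m-3$. Since $m\sqrt a\to\infty$, the polynomial $P=s^2(f*\mathcal J)$ has the required properties. ∎

## D Unbiased trace estimators

*Proof of Lemma 7.* Unbiasedness follows from independence. The sum of products over all orderings of a set $E\subset[r]$ satisfies $\Sigma_E=\sum_{j\in E}\Sigma_{E\setminus j}Q_j$. This color-coding recursion [20] gives the running time.

Expand $\mathrm{tr}(Q+V)^r=\sum_j\langle\Theta_j,V^{\otimes j}\rangle$, with $\Theta_j$ a symmetric $j$-tensor over $\mathbb R^{d\times d}$. By polarization,
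$$U_r=\sum_j\binom rj^{-1}\sum_{|E|=j}\Big\langle\Theta_j,\bigotimes_{i\in E}(Q_i-Q)\Big\rangle.$$
The summands are orthogonal. Each covariance operator is at most $C_1r/d$ times the identity, and $r!/(r-j)!\ge(r/e)^j$. Hence
$$\mathrm{Var}\,U_r\le\sum_{j\ge1}\binom rj^{-1}\Big(\frac{C_1r}d\Big)^j\|\Theta_j\|^2\le\sum_{j\ge1}j!\Big(\frac{eC_1}d\Big)^j\|\Theta_j\|^2.$$
Let $Z$ have independent circular complex Gaussian entries of variance $eC_1/d$. By Wick's formula, the last sum equals the variance of $\mathrm{tr}(Q+Z)^r$. The Gaussian Poincaré inequality bounds it by
$$\frac{Cr^2}d\,\mathbb E\|(Q+Z)^{r-1}\|_F^2\le Cr^2\,\mathbb E(1+\|Z\|)^{2r-2}\le C^r,$$
where the last step uses $r\le d$ and Gaussian concentration of the operator norm. ∎
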